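\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RDi}{\mathcal{RD}^{i}}
\newcommand{\RDs}{\overline{\mathcal{RD}}^{\star}}

\begin{document}

\title{Multiterminal Source Coding under Logarithmic Loss\\
with Many Encoders and Weakly Dependent Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiterminal source coding with $m$ encoders, finite alphabets, and a
separate logarithmic loss constraint on each source. Courtade and Weissman proved
that the Berger-Tung inner bound is tight for $m=2$ and left $m\ge 3$ open. We prove
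tightness for every $m$, at all distortion levels, in two regimes of weak dependence.
For Markov random fields whose interaction per site is below an absolute constant,
the bound gives the minimum sum rate, and also the minimum weighted sum rate when the
weights are comparable. For sufficiently noisy, nondegenerate, conditionally
independent observations of a hidden variable, it gives the entire rate distortion
region. The latter class contains an open set of binary triples. Examples show that
neither conclusion holds for all sources.
\end{abstract}

\section{Introduction}

Suppose that $m$ correlated sources are encoded separately, and that one decoder must
reproduce each of them to within its own distortion level. The rates needed for this
task are known only in special situations. The following are closest to our subject:
\begin{itemize}
\item Lossless reproduction, settled by Slepian and Wolf \cite{SW}.
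\item Gaussian sources under quadratic distortion. The region for $m=2$ is due to
Wagner, Tavildar, and Viswanath \cite{WTV}. For larger $m$, sum rates or weighted sum
rates are known under symmetry, high-resolution, or weak-dependence conditions
\cite{WTV,WCW,WC}.
\item Two finite sources with full support at sufficiently small distortions, for
finite distortion measures that vanish exactly on the diagonal. This is a recent
result of Chen, Sun, and Xu \cite{CSX}.
\item Two arbitrary finite sources under logarithmic loss, for which Courtade and
Weissman \cite[Theorem 6]{CW} proved that the Berger-Tung inner bound is tight.
\end{itemize}

Courtade and Weissman also solved the CEO problem for any number of encoders, but they
left the extension of their main theorem to $m\ge3$ open. As they pointed out, the
modulo-sum example of K\"orner and Marton \cite{KM} rules out tightness for all
sources. The question is therefore for which sources their theorem survives. This paper
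gives two classes, each containing sources with any number of components.

Our starting point is the outer bound of Wagner and Anantharam \cite{WA}, which involves
a hidden variable $X$ that makes the sources conditionally independent. As in
\cite{CSX}, we fix a supporting hyperplane and convert each choice of auxiliary
variables in the outer bound into a Berger-Tung choice that is no more costly. The two
bounds differ in that the outer bound allows the time-sharing variable to be withheld
from the decoder. This saves rate and costs distortion. For $m=2$, the variable $X$
chosen in \cite{CW} is one of the two sources picked at random, and the two effects are
then related by an identity. For $m\ge3$, a single source no longer makes the others
independent. We use instead an $X$ that reveals little about any source, and replace
the identity by inequalities. Encoders whose distortion is weighted too lightly for
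these inequalities to help are switched off, and the resulting saving covers the deficit.

\subsection{Our Contributions}
The first two results hold for every $m$ and at all distortion levels.
\begin{itemize}
\item For a positive Markov random field with interaction per site $\varepsilon$
(Definition \ref{def:mrf}), the Berger-Tung bound gives the minimum of
$\sum_k\mu_kR_k$ for all positive weights with
$14\,\varepsilon\max_k\mu_k\le\min_k\mu_k$ (Theorem \ref{thm:mrf}). In particular it
gives the sum rate when $\varepsilon\le1/14$. This threshold does not depend on $m$,
the graph, or the alphabets.
\item For conditionally independent observations of a hidden variable, with total
strength $\delta$ and nondegeneracy $\kappa$ (Definition \ref{def:latent}), the
Berger-Tung bound is the entire rate distortion region when $\delta\le\kappa/100$
(Theorem \ref{thm:latent}). This covers a nonempty open set of distributions on
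$\{0,1\}^3$.
\item Restrictions of both kinds are needed. The Berger-Tung region is incomplete for
some triples arbitrarily close to independence, and even its sum rate is suboptimal for
some sources with many components (Theorem \ref{thm:counter}).
\end{itemize}
We know of no earlier determination of the sum rate or of the region, at all distortion
levels, for an open set of finite-alphabet sources with $m\ge3$. For $m=2$, the theorem
of \cite{CW} needs no hypothesis on the source, and our results add nothing to it.

\subsection{Organization}
Section \ref{sec:def} states the problem. Section \ref{sec:bounds} puts the inner and
outer bounds in comparable form. Sections \ref{sec:mrf} and \ref{sec:latent} prove the
two tightness theorems and give examples. Section \ref{sec:general} contains the
counterexamples, and Section \ref{sec:conc} lists some open questions. Technical
estimates are proved in the appendices.

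\section{Problem Definition}\label{sec:def}

All random variables take finitely many values, and logarithms are natural. We write
$[m]=\{1,\dots,m\}$, $Y=(Y_1,\dots,Y_m)$, $Y_A=(Y_k)_{k\in A}$ and
$Y_{-k}=Y_{[m]\setminus\{k\}}$. The oscillation of a function is
$\osc f=\max f-\min f$. Pinsker's inequality is used in the form
$\|P-P'\|_1^2\le2D(P\|P')$.

The source emits $n$ independent copies of $Y\sim p(y)$, and $Y_{k,i}$ denotes the
$i$th copy of $Y_k$. Encoder $k$ maps $Y_k^n$ to a message $F_k\in\{1,\dots,M_k\}$. From
$F=(F_1,\dots,F_m)$, the decoder forms a probability distribution $\hat Y_{k,i}$ on
$\mathcal Y_k$ for each $k$ and $i$. A vector $(R,D)\in\mathbb R^{2m}$ is
\emph{strict-sense achievable} if some such code satisfies
\[
R_k\ge\frac1n\log M_k,\qquad
D_k\ge\frac1n\sum_{i=1}^n\E\log\frac1{\hat Y_{k,i}(Y_{k,i})}\qquad\text{for all }k.
\]

\begin{definition}
The rate distortion region $\RDs$ is the closure of the set of strict-sense achievable
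vectors. For positive weights $\mu$ and $D\ge0$, let
$R^\star_\mu(D)=\min\{\mu\cdot R:(R,D)\in\RDs\}$.
\end{definition}

\section{Bounds for General Sources}\label{sec:bounds}

\subsection{Inner Bound}

\begin{definition}
A \emph{test system} is a joint distribution $p(y)p(q)\prod_kp(u_k|y_k,q)$. We denote it
simply by $U$. Let $\RDi$ be the closure of the set of $(R,D)$ that satisfy, for some
test system,
\begin{equation}\label{eq:BT}
\sum_{k\in A}R_k\ge I(Y_A;U_A|U_{A^c},Q)\quad(A\subseteq[m]),\qquad
D_k\ge H(Y_k|U,Q)\quad(k\in[m]).
\end{equation}
Let $R^i_\mu(D)=\min\{\mu\cdot R:(R,D)\in\RDi\}$.
\end{definition}

\begin{proposition}[Berger-Tung Inner Bound \cite{Berger,Tung}]\label{prop:BT}
$\RDi\subseteq\RDs$.
\end{proposition}

The $m$-encoder version is stated in \cite[Proposition 1]{WA}. As in \cite{CW}, one
takes the posterior of $Y_k$ given $(U,Q)$ as the reproduction. Mixing it with a little
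of the uniform distribution keeps the loss bounded.

Fix nonnegative weights $\mu$ and $\lambda$, and label the encoders so that
$\mu_1\ge\dots\ge\mu_m$. For a test system, put
\[
r_k=I(Y_k;U_k|U_{k+1},\dots,U_m,Q),\qquad
J(U)=\sum_k\mu_kr_k+\sum_k\lambda_kH(Y_k|U,Q).
\]
We will often use the identity
\begin{equation}\label{eq:mono}
I(Y_k;U_k|U_G,Q)=H(U_k|U_G,Q)-H(U_k|Y_k,Q)\qquad(k\notin G),
\end{equation}
which shows that the left side is nonincreasing in $G$.

\begin{lemma}\label{lem:reduce}
Call $\mu$ \emph{good} if $\mu\cdot R+\lambda\cdot D\ge\inf_UJ(U)$ for every
strict-sense achievable $(R,D)$ and every $\lambda$ with $0\le\lambda_k\le\mu_k$ for all
$k$. If $\mu$ is positive and good, then $R^\star_\mu=R^i_\mu$. If every $\mu\ge0$ is
good, then $\RDs=\RDi$.
\end{lemma}

\begin{proof}
By \eqref{eq:mono} and the chain rule, the point $R_k=r_k$, $D_k=H(Y_k|U,Q)$ satisfies
\eqref{eq:BT}. Replacing $U_k$ by $(U_k,Y_k)$ raises the rate bounds in \eqref{eq:BT}
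with $k\in A$ by $H(Y_k|U,Q)$, and raises no other bound. Hence we may always trade
$(R_k,D_k)$ for $(R_k+D_k,0)$.

Let $\lambda\ge0$ be arbitrary, let $\lambda'_k=\min\{\lambda_k,\mu_k\}$, and let $J'$
be the functional for $\lambda'$. Making the trade whenever $\lambda_k>\mu_k$ gives,
for good $\mu$,
\[
\inf_{\RDi}(\mu\cdot R+\lambda\cdot D)\le\inf_UJ'(U)
\le\inf_{\RDs}(\mu\cdot R+\lambda'\cdot D)\le\inf_{\RDs}(\mu\cdot R+\lambda\cdot D).
\]
By Proposition \ref{prop:BT}, equality holds throughout. Both regions are closed, convex
and upward closed, so they are determined by these infima. For positive $\mu$, the same
is true of their images under $(R,D)\mapsto(\mu\cdot R,D)$. Directions that put no
weight on rate give the infimum $0$ for both images.
\end{proof}

\subsection{Outer Bound}

We call $X$ \emph{decoupling} if $Y_1,\dots,Y_m$ are conditionally independent given
$X$. It is always joined to a test system so that
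$X\leftrightarrow Y\leftrightarrow(U,Q)$. Define
\[
a_k=I(Y_k;Q|U),\qquad b(G)=I(X;Q|U_G),\qquad b=b([m]),\qquad E_t=\{k:\mu_k>t\},
\]
and
\begin{equation}\label{eq:Jo}
J^o(U)=J(U)+\sum_k\lambda_ka_k-\int_0^{\mu_1}\big(b-b(E_t^c)\big)\,dt.
\end{equation}
The sum is the distortion incurred by withholding $Q$ from the decoder, and the integral
is the rate saved. For disjoint sets $E$ and $G$, expanding in entropies gives
\begin{equation}\label{eq:bdiff}
b(E\cup G)-b(G)=I(X;U_E|U_G,Q)-I(X;U_E|U_G).
\end{equation}
The next lemma is the bound of \cite[Theorem 1]{WA} in the form we need. We include the
short proof.

\begin{lemma}\label{lem:WA}
If $X$ is decoupling and $(R,D)$ is strict-sense achievable, then
$\mu\cdot R+\lambda\cdot D\ge\inf_UJ^o(U)$.
\end{lemma}

\begin{proof}
Generate $X^n$ from $Y^n$ memorylessly. Put $Q_i=(X_{i+1}^n,Y^{i-1})$, where $Y^{i-1}$
is the past of all $m$ sources. For every $E\subseteq[m]$,
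\begin{align}
n\sum_{k\in E}R_k&\ge H(F_E|F_{E^c})
=I(X^n;F_E|F_{E^c})+\sum_{k\in E}I(Y_k^n;F_k|X^n)\label{eq:w1}\\
&=\sum_{i=1}^n\Big[I(X_i;F_E|F_{E^c},X^{i-1})
+\sum_{k\in E}I(Y_{k,i};F_k|X_i,Q_i,X^{i-1})\Big],\label{eq:w2}\\
nD_k&\ge\sum_{i=1}^nH(Y_{k,i}|F,X^{i-1}).\label{eq:w3}
\end{align}
The reasons are these:
\begin{itemize}
\item In \eqref{eq:w1}, $F_k$ is a function of $Y_k^n$, and the messages are independent
given $X^n$.
\item In \eqref{eq:w2} we use the chain rule. Given $X^n$, the other sources are
independent of $Y_k^n$, so their past may be added to the conditioning.
\item In \eqref{eq:w3}, the expected loss at time $i$ is at least $H(Y_{k,i}|F)$.
\end{itemize}
Fix $i$ and condition on $X^{i-1}=x^{i-1}$. Then $Q_i$ is independent of the source and
hidden variable at time $i$. Given these and $Q_i$, the futures of the $m$ sources are
independent of each other, with laws depending only on $Q_i$. So $U_k=F_k$, $Q=Q_i$ is a
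test system. Since $\mu\cdot R=\int_0^{\mu_1}\sum_{k\in E_t}R_k\,dt$, the quantity
$\mu\cdot R+\lambda\cdot D$ is at least an average, over test systems, of
\[
\int_0^{\mu_1}\Big[I(X;U_{E_t}|U_{E_t^c})+\sum_{k\in E_t}I(Y_k;U_k|X,Q)\Big]dt
+\sum_k\lambda_kH(Y_k|U).
\]
Each $E_t$ is an initial segment of $[m]$, and therefore
\[
\sum_{k\in E_t}r_k=I(X;U_{E_t}|U_{E_t^c},Q)+\sum_{k\in E_t}I(Y_k;U_k|X,Q).
\]
By \eqref{eq:bdiff}, the averaged expression equals $J^o(U)$.
\end{proof}

\begin{remark}
For $m=2$, the choice in \cite{CW} is $X=(Y_B,B)$, where $B$ is an independent index. If
$\Pr[B=k]$ is proportional to $\lambda_k$, then
$\lambda_1a_1+\lambda_2a_2=(\lambda_1+\lambda_2)b$. This is the identity mentioned in
the introduction.
\end{remark}

\subsection{Switching Off Encoders}

For $N\subseteq[m]$, let $U^{(N)}$ be the test system obtained by making $U_k$ constant
for every $k\in N$. By Lemma \ref{lem:WA}, $\mu$ is good as soon as, for each
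$\lambda\le\mu$, we find $X$ and $N$ such that
\begin{equation}\label{eq:goal}
J^o(U)\ge J(U^{(N)})\quad\text{for every test system }U.
\end{equation}

\begin{lemma}\label{lem:off}
Suppose that every test system satisfies
\begin{equation}\label{eq:eta}
I(Y_j;U_k|U_G,Q)\le\eta_{kj}\,I(Y_k;U_k|U_G,Q)\qquad(j\ne k,\ k\notin G),
\end{equation}
where $\eta_{kj}\ge0$. Then
\[
J(U)-J(U^{(N)})\ge\sum_{k\in N}\Big[\mu_k-\lambda_k
-\sum_{j\ne k}\big(\lambda_j+\mu_j1_{\{j\notin N\}}\big)\eta_{kj}\Big]r_k.
\]
\end{lemma}

\begin{proof}
Switch off the members of $N$ in increasing order. When $k$ is reached, $r_k$ still has
its original value, and making $U_k$ constant saves $\mu_kr_k$. Among the other rate
terms, only those with $j<k$ and $j\notin N$ change. With
$G=\{j+1,\dots,m\}\setminus\{k\}$, such a term $r_j$ grows by
\[
I(U_j;U_k|U_G,Q)\le I(Y_j;U_k|U_G,Q)\le\eta_{kj}r_k,
\]
by \eqref{eq:eta} and \eqref{eq:mono}. The distortion $H(Y_j|U,Q)$ grows by
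$I(Y_j;U_k|U_{-k},Q)$. This is at most $\eta_{kj}r_k$ for $j\ne k$, and at most $r_k$
for $j=k$.
\end{proof}

\section{Markov Random Fields}\label{sec:mrf}

\subsection{A Matching Outer Bound on the Sum Rate}

\begin{definition}\label{def:mrf}
The source has \emph{interaction per site} at most $\varepsilon$ if
\[
p(y)\propto\prod_k\nu_k(y_k)\,\exp\Big(\sum_{A\subseteq[m],\,|A|\ge2}\Phi_A(y_A)\Big),
\qquad\max_k\sum_{A\ni k}(|A|-1)\osc\Phi_A\le\varepsilon,
\]
for some positive pmfs $\nu_k$ and real functions $\Phi_A$.
\end{definition}

This is the quantity in the usual form of Dobrushin's uniqueness condition
\cite[Chapter 8]{Georgii}, which reads $\varepsilon<2$.

\begin{theorem}\label{thm:mrf}
Let $m$ be arbitrary and let the source have interaction per site at most
$\varepsilon$. If $\mu$ is positive and $14\,\varepsilon\max_k\mu_k\le\min_k\mu_k$, then
$R^\star_\mu(D)=R^i_\mu(D)$ for all $D\ge0$. In particular, the Berger-Tung sum rate is
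optimal at all distortion levels when $\varepsilon\le1/14$.
\end{theorem}

The proof needs two lemmas. Assume $\varepsilon\le1/14$, normalize $\min\Phi_A=0$, and
write $\omega_A=\osc\Phi_A$. For a vector $h=(h_1,\dots,h_m)$ of pmfs, possibly with
zeros, let $P_h$ be the law in Definition \ref{def:mrf} with $h_k$ in place of $\nu_k$.
This family is closed under the conditioning that we need. Conditioning on $(U_k,Q)$
replaces $\nu_k$ by $h_k(y)\propto\nu_k(y)p(U_k|y,Q)$, and conditioning on $Y_k$ replaces
it by a point mass.

For $y\in\mathcal Y_k$ and a configuration $z$ of the other sites, let
$\Psi_k(y,z)=\sum_{A\ni k}\Phi_A$, and put
\[
g_k(y,z;h_k)=\frac{e^{\Psi_k(y,z)}}{\sum_{y'}h_k(y')e^{\Psi_k(y',z)}},\qquad
f_k(y;h)=\E_{P_h}\,g_k(y,Y_{-k};h_k).
\]
Under $P_h$, the law of $Y_k$ given $Y_{-k}$ is $h_kg_k$, and its marginal law is
$h_kf_k$. Both $g_k$ and $f_k$ lie in $[e^{-\varepsilon},e^{\varepsilon}]$, because
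$0\le\Psi_k\le\varepsilon$. The following consequence of Dobrushin's comparison theorem
is proved in Appendix \ref{app:dob}.

\begin{lemma}\label{lem:lip}
Condition \eqref{eq:eta} holds with $\sum_{j\ne k}\eta_{kj}\le\varepsilon$ for every
$k$. Moreover, there is a symmetric nonnegative matrix $M$, with row sums at most
$4\varepsilon$, such that for all $h,h'$, with $\Delta_j=\frac12\|h_j-h'_j\|_1$,
\[
\|f_k(\cdot\,;h)-f_k(\cdot\,;h')\|_\infty\le(M\Delta)_k,\qquad
\|g_k(\cdot,\cdot\,;h_k)-g_k(\cdot,\cdot\,;h'_k)\|_\infty\le(M\Delta)_k.
\]
\end{lemma}

The next lemma bounds the rate saved by withholding $Q$, uniformly in $m$.

\begin{lemma}\label{lem:mrfkey}
There is a decoupling $X$ such that, for every test system and every $N\subseteq[m]$,
\[
b\le6\varepsilon S,\qquad\text{where}\quad S=\sum_{k\notin N}a_k+\sum_{k\in N}r_k.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the hidden variable.} We use a bond representation in the manner of
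Edwards and Sokal \cite{ES}. Given $Y$, and independently for each $A$, let $X_A=Y_A$
with probability $1-e^{-\Phi_A(Y_A)}$, and let $X_A=*$ otherwise. The product
$e^{\Phi_A(y_A)}p(x_A|y_A)$ equals $1$ if $x_A=*$, and equals
$(e^{\Phi_A(x_A)}-1)1_{\{y_A=x_A\}}$ otherwise. In both cases it factors over the
coordinates of $y$. Hence $X=(X_A)_A$ is decoupling.

Mark each $A$ with probability $1-e^{-\omega_A}$, independently of everything else, and
let $\Gamma$ be the union of the marked sets. Then $\Pr[k\in\Gamma]\le\varepsilon$, and
$X$ can be generated from the marks and $Y_\Gamma$ by further random erasures. Data
processing and the chain rule give
\begin{equation}\label{eq:perc}
b\le\sum_{G}\Pr[\Gamma=G]\,I(Y_G;Q|U)
\le\varepsilon\sum_k\max_{G\not\ni k}I(Y_k;Q|U,Y_G).
\end{equation}

\emph{Step 2: a reference law that does not depend on $Q$.} Let $P_h$ be the posterior
of $Y$ given $(U,Q)$, so that $h$ is a function of $(U,Q)$. Choose $\bar h$, as a
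function of $U$ alone, so that
\[
\bar h_k=\nu_k\quad(k\in N),\qquad
\bar h_k(y)\propto\frac{\Pr[Y_k=y\,|\,U]}{f_k(y;\bar h)}\quad(k\notin N).
\]
A solution exists by Brouwer's fixed point theorem, since $f_k$ is positive and
continuous. Put $\Delta_k=\frac12\|h_k-\bar h_k\|_1$, $\ell_k=\E D(h_k\|\bar h_k)$ and
$L=\sum_k\ell_k$. The operator norm of $M$ is at most $4\varepsilon$, so Pinsker's
inequality gives
\begin{equation}\label{eq:MD}
\sum_k\E(M\Delta)_k^2\le8\varepsilon^2L\le L/24.
\end{equation}

For $k\notin N$ we have $h_k(y)=\Pr[Y_k=y\,|\,U,Q]/f_k(y;h)$. Apply Lemma
\ref{lem:elem}(c) of Appendix \ref{app:elem} with the multipliers $1/f_k(\cdot\,;h)$ and
$1/f_k(\cdot\,;\bar h)$, which differ by at most $e^{2\varepsilon}(M\Delta)_k$. This
yields
\[
\ell_k\le2e^\varepsilon a_k+e^{5\varepsilon}\E(M\Delta)_k^2.
\]
For $k\in N$ we have
\[
h_k(y)=\frac{\Pr[Y_k=y\,|\,U_k,Q,Y_{-k}]}{g_k(y,Y_{-k};h_k)},\qquad
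\bar h_k(y)=\frac{\Pr[Y_k=y\,|\,Y_{-k}]}{g_k(y,Y_{-k};\bar h_k)}.
\]
The same bound on $\ell_k$ follows, with $a_k$ replaced by $I(Y_k;U_k|Y_{-k},Q)$. The
latter is at most $r_k$, by \eqref{eq:mono} and
$H(U_k|Y_{-k},Q)\le H(U_k|U_{-k},Q)$. In particular $L$ is finite. Summing over $k$, and
using $e^\varepsilon\le1.08$ and $e^{5\varepsilon}\le1.5$, we get $L\le2.16\,S+L/16$.
Thus $L\le2.4\,S$.

\emph{Step 3: conditioning on other sources.} Let $k\notin G$. Form $h'$ and $\bar h'$
from $h$ and $\bar h$ by replacing each coordinate $j\in G$ with the point mass at $Y_j$.
This does not increase any $\Delta_j$. The law of $Y_k$ given $(U,Q,Y_G)$ is
$h_kf_k(\cdot\,;h')$, while the pmf $\bar h_kf_k(\cdot\,;\bar h')$ depends only on
$(U,Y_G)$. By Lemma \ref{lem:elem}(c),
\[
I(Y_k;Q|U,Y_G)\le\E D\big(h_kf_k(\cdot\,;h')\,\big\|\,\bar h_kf_k(\cdot\,;\bar h')\big)
\le e^\varepsilon\big(2\ell_k+\E(M\Delta)_k^2\big).
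\]
With \eqref{eq:perc} and \eqref{eq:MD}, we conclude that
$b\le1.08\,\varepsilon\,(2+\frac1{24})L\le6\varepsilon S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mrf}]
Let $\lambda\le\mu$, take $X$ from Lemma \ref{lem:mrfkey}, and set
$N=\{k:\lambda_k<6\varepsilon\mu_1\}$. By Lemma \ref{lem:lip}, each bracket in Lemma
\ref{lem:off} is at least $(14-6-2)\varepsilon\mu_1=6\varepsilon\mu_1$. Since
$b(E_t^c)\ge0$, definition \eqref{eq:Jo} gives
\[
J^o(U)-J(U^{(N)})\ge6\varepsilon\mu_1\sum_{k\in N}r_k+\sum_{k\notin N}\lambda_ka_k-\mu_1b
\ge\mu_1(6\varepsilon S-b)\ge0.
\]
This is \eqref{eq:goal}, and Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\subsection{An Example: Ising Sources}

Let $p(y)\propto\exp(\sum_k\theta_ky_k+\sum_{j<k}\beta_{jk}y_jy_k)$ on $\{-1,1\}^m$, with
$\beta$ symmetric. Theorem \ref{thm:mrf} determines the sum rate whenever
\[
\max_k\sum_{j\ne k}|\beta_{jk}|\le1/28.
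\]
The graph, the signs of the couplings and the external fields are unrestricted. Such a
source need not be close to a product distribution. For the symmetric binary Markov chain
with $\beta_{k,k+1}=1/56$, for instance, $\sum_kH(Y_k)-H(Y)$ grows linearly in $m$.

At the other extreme, we may use a single interaction on $A=[m]$. The sum rate is then
determined for every positive source with
$\osc\log\big(p/\prod_k\nu_k\big)\le1/(14(m-1))$, with no structural assumption.

\section{Noisy Observations of a Hidden Variable}\label{sec:latent}

\subsection{A Matching Outer Bound on the Entire Region}

To obtain the entire region we must allow weights of very different sizes. An encoder
with a cheap link may then be worth using purely as a helper, and cannot be switched off.
We can treat this situation when each source is sensitive to every change in the
posterior of $X$.

\begin{definition}\label{def:latent}
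Let $p(y)=\sum_xp(x)\prod_kp(y_k|x)$, with all factors positive. Put
\[
\delta_k=\max_{x,x',y_k,y_k'}\log\frac{p(y_k|x)\,p(y'_k|x')}{p(y_k|x')\,p(y'_k|x)},
\qquad\delta=\sum_k\delta_k.
\]
We call $\delta$ the \emph{total strength}. The representation has
\emph{nondegeneracy} $\kappa\in(0,1]$ if
\[
\Var\big(\E[f(X)|Y_k]\big)\ge\kappa^2\delta_k^2\Var f(X)
\quad\text{for all $k$ and all real functions $f$}.
\]
\end{definition}

The distortion constraints remain on $Y_1,\dots,Y_m$. The decoder does not reproduce
$X$, so this is not the CEO problem.

\begin{theorem}\label{thm:latent}
Let $m$ be arbitrary. If the source has a representation as in Definition
\ref{def:latent} with $\delta\le\kappa/100$, then $\RDi=\RDs$.
\end{theorem}

The proof rests on the following lemma, which is established in Appendix
\ref{app:latent}. It is important that the coefficient of $a_k$ is no larger than one,
and that a multiple of $b$ is left over.

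\begin{lemma}\label{lem:latkey}
Under the hypotheses of Theorem \ref{thm:latent}, every test system has the following
properties.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:eta} holds with $\eta_{kj}=1.21\,\delta_k^2\delta_j^2$,
and $I(X;U_k|Q)\le r_k/2$.
\item[(b)] For every $E\subseteq[m]$,
\[
b-b(E^c)\le\sum_{k\in E}\Big(a_k-\frac{\kappa^2\delta_k^2}{4}\,b\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:latent}]
Let $0\le\lambda\le\mu$, and define
\[
\gamma_k=\mu_k-\lambda_k,\qquad w=\sum_k\lambda_k\delta_k^2,\qquad
\tau=\frac{\kappa^2w}{8},\qquad N=\{k:\gamma_k>\tau\}.
\]
We first bound the integral in \eqref{eq:Jo}. For $t\le\tau$, the integrand is at most
$b$. For $t>\tau$, split $E_t$ into
\[
E'_t=\{k\in E_t:t<\tau+\lambda_k\},\qquad N_t=\{k:\tau+\lambda_k\le t<\mu_k\}\subseteq N.
\]
The variables $U_k$ are independent given $(X,Q)$. So \eqref{eq:bdiff} and Lemma
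\ref{lem:latkey}(a) give
\[
b(E_t^c\cup N_t)-b(E_t^c)\le I(X;U_{N_t}|U_{E_t^c},Q)\le\sum_{k\in N_t}I(X;U_k|Q)
\le\frac12\sum_{k\in N_t}r_k.
\]
The set $E_t^c\cup N_t$ is the complement of $E'_t$. Adding Lemma \ref{lem:latkey}(b) for
$E'_t$, we obtain
\[
b-b(E_t^c)\le\sum_{k\in E'_t}\Big(a_k-\frac{\kappa^2\delta_k^2}4b\Big)
+\frac12\sum_{k\in N_t}r_k.
\]
The set of $t>\tau$ with $k\in E'_t$ has length between $\lambda_k-\tau$ and $\lambda_k$.
The set of $t$ with $k\in N_t$ has length at most $\gamma_k$. Therefore
\[
\int_0^{\mu_1}\big(b-b(E_t^c)\big)dt\le\sum_k\lambda_ka_k+\frac12\sum_{k\in N}\gamma_kr_k
+\Big(\tau-\frac{\kappa^2}4(w-\tau\delta^2)\Big)b.
\]
Since $\kappa^2w/4=2\tau$, the coefficient of $b$ is not positive. Hence
\begin{equation}\label{eq:half}
J^o(U)\ge J(U)-\frac12\sum_{k\in N}\gamma_kr_k.
\end{equation}

Now switch off $N$. For $j\notin N$ we have $\mu_j\le\lambda_j+\tau$. So, for $k\in N$,
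\[
\sum_{j\ne k}\big(\lambda_j+\mu_j1_{\{j\notin N\}}\big)\eta_{kj}
\le1.21\,\delta^2(2w+\tau\delta^2)
=1.21\,\delta^2\Big(\frac{16}{\kappa^2}+\delta^2\Big)\tau\le\frac{\gamma_k}2.
\]
Lemma \ref{lem:off} gives $J(U)-J(U^{(N)})\ge\frac12\sum_{k\in N}\gamma_kr_k$. Together
with \eqref{eq:half}, this proves \eqref{eq:goal}. Every $\mu$ is thus good, and Lemma
\ref{lem:reduce} applies.
\end{proof}

\subsection{An Example: Binary Sources}

Let $X$ be a uniform bit, and let $Y_k$ be the output of a binary symmetric channel with
input $X$ and crossover probability $(1-\rho_k)/2$, where $\rho_k>0$. Then
$\delta_k=4\operatorname{artanh}\rho_k$ and
$\Var(\E[f(X)|Y_k])=\rho_k^2\Var f(X)$. If $\sum_k\rho_k\le1/2500$, then
$\rho_k>\delta_k/5$ and $\delta<1/500$. So Theorem \ref{thm:latent} applies with
$\kappa=1/5$. We have not tried to optimize the constants.

For three binary sources, the hidden-variable structure imposes no equality constraint.

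\begin{corollary}
For $m=3$, we have $\RDi=\RDs$ on a nonempty open subset of the simplex of all
distributions on $\{0,1\}^3$.
\end{corollary}

\begin{proof}
A model with binary $X$ has seven parameters: $\pi=\Pr[X=1]$, the means $\E Y_k$, and
the slopes $c_k=\E[Y_k|X=1]-\E[Y_k|X=0]$. The inequalities above are strict, so Theorem
\ref{thm:latent} applies on a nonempty open set of parameters with all $c_k>0$.

On this set the parameters are determined by $p(y)$, by the classical method of moments.
The covariances $\pi(1-\pi)c_jc_k$ determine each $\pi(1-\pi)c_k^2$. The third mixed
central moment $\pi(1-\pi)(1-2\pi)c_1c_2c_3$ then determines
$(1-2\pi)/\sqrt{\pi(1-\pi)}$, and hence $\pi$. The simplex has dimension seven, so the
image of the parameter set is open by invariance of domain.
\end{proof}

\section{Relationship to the General Problem with Many Encoders}\label{sec:general}

We now adapt the construction of K\"orner and Marton \cite{KM} to show that our hypotheses
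cannot simply be removed. Fix $0<\alpha<1/2$ and $0<\rho<1$. Let $Y_1$ be a uniform bit,
let $Z$ be an independent Bernoulli$(\alpha)$ bit, and let $Y_2=Y_1\oplus Z$. Let
$Y_3,\dots,Y_m$ be observations of $Z$ through independent binary symmetric channels with
crossover probability $(1-\rho)/2$. Write $h_2$ for the binary entropy function.

By \cite{KM}, the decoder can recover $Z^n$ with vanishing error probability when
encoders 1 and 2 use any rates above $h_2(\alpha)$. Hence $\RDs$ contains the point
\begin{equation}\label{eq:KM}
R_1=R_2=h_2(\alpha),\quad D_1=D_2=\log2,\quad R_j=0,\quad D_j=H(Y_j|Z)\quad(j\ge3).
\end{equation}

\begin{theorem}\label{thm:counter}
(a) For $m=3$ and all $\alpha,\rho$ as above, the point \eqref{eq:KM} is not in $\RDi$.
(b) For every $\alpha$, there are $\rho$ and $m$ for which the Berger-Tung sum rate at the
distortions in \eqref{eq:KM} is strictly larger than the optimal sum rate.
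\end{theorem}

\begin{proof}
Let $(R,D)$ satisfy \eqref{eq:BT}, and put $V=(U_1,U_2,Q)$ and $r=\sum_{j\ge3}R_j$. A
binary channel with cross ratio $\big(\frac{1+s}{1-s}\big)^2$ has its two rows within
total variation distance $s$, the symmetric channel being extremal. Cross ratios are
unchanged by reweighting the input or the output.

Given $V$, the channel from $Y_1$ to $Y_2$ thus has rows within distance $1-2\alpha$. By
Lemma \ref{lem:elem}(d), $I(Y_1;Y_2|V)\le(1-2\alpha)H(Y_1|V)$. It follows that
$2\alpha H(Y_1|V)\le H(Y_1|Y_2,V)\le H(Z|V)$, and so
\[
\sum_kR_k\ge I(Y_1,Y_2;V)\ge\log2+h_2(\alpha)-\Big(1+\frac1{2\alpha}\Big)H(Z|V).
\]
The same contraction for the channels from $Y_j$ to $Z$, with the chain rule, gives
$I(Z;U_3,\dots,U_m|V)\le\rho r$.

For $j\ge3$, let $\pi=\Pr[Z=1|U_{-j},Q]$. By Pinsker's inequality and \eqref{eq:BT},
\[
2\rho^2\,\E[\pi(1-\pi)]\le I(Y_j;Z|U_{-j},Q)\le R_j+D_j-H(Y_j|Z).
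\]
Also $H(Z|U,Q)\le\E h_2(\pi)\le2\sqrt{\E[\pi(1-\pi)]}$. Altogether,
\[
\sum_kR_k\ge\log2+h_2(\alpha)-\Big(1+\frac1{2\alpha}\Big)
\Big(\rho r+\frac1\rho\min_{j\ge3}\sqrt{2\big(R_j+D_j-H(Y_j|Z)\big)}\Big).
\]
By continuity this holds throughout $\RDi$.

At the point \eqref{eq:KM} it would give $h_2(\alpha)\ge\log2$, which proves (a). For
(b), suppose that a point of $\RDi$ has the distortions in \eqref{eq:KM} and sum rate at
most $2h_2(\alpha)$. Then $r\le2$ and $\min_{j\ge3}R_j\le2/(m-2)$. This contradicts the
inequality if we take $\rho$ small and then $m$ large.
\end{proof}

As $\alpha\to1/2$ and $\rho\to0$, the triples in (a) tend to the uniform distribution, so
their interaction per site tends to zero. Hence no positive value of $\varepsilon$ allows
all weights in Theorem \ref{thm:mrf}. Moreover, a product of binary symmetric channels of
nonzero capacity maps the simplex onto a neighborhood of the uniform distribution. These
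triples therefore also have representations with $\delta\to0$, in which $X$ takes eight
values. So nondegeneracy cannot be dropped from Theorem \ref{thm:latent}.

\section{Concluding Remarks}\label{sec:conc}

For three or more encoders, the sum rate and the full region behave differently. Weak
interaction alone makes the Berger-Tung sum rate optimal, whereas the full region is
sensitive to algebraic structure even in a nearly independent source.

We do not know whether the sum rate remains optimal throughout Dobrushin's uniqueness
regime, or for all triples of sources. Our converses also use symbol-by-symbol
reproductions, in \eqref{eq:w3}. They do not give an analogue of the strengthened
converse of \cite{CW}, in which a reproduction may be any distribution on sequences.

\appendix

\section{Elementary Inequalities}\label{app:elem}

\begin{lemma}\label{lem:elem}
Let $P$ and $P'$ be pmfs on a finite set.
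\begin{enumerate}
\item[(a)] Multiplying $P$ and $P'$ by the same positive function $w$ and normalizing
increases $\|P-P'\|_1$ by a factor of at most $\max w/\min w$.
\item[(b)] If $P'\propto Pe^{\phi}$, then $D(P\|P')\le(\osc\phi)^2/8$ and
$\|P-P'\|_1\le(\osc\phi)/2$.
\item[(c)] Let $f,f'$ take values in $[e^{-\varepsilon},e^\varepsilon]$. If $Pf$ is a pmf
and $T$ is the pmf proportional to $P'f'$, then
\[
D(Pf\|T)\le e^\varepsilon\big(2D(P\|P')+\|f-f'\|_\infty^2\big).
\]
\item[(d)] If any two rows of a channel $K$ are within total variation distance $\eta$,
then $D(PK\|P'K)\le\eta D(P\|P')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let an event $A$ have probabilities $c$ and $c'$ under the two new laws. Then
$c-c'=(\E_P-\E_{P'})[w(1_A-c')]/\E_Pw$, and $\osc\,w(1_A-c')\le\max w$.

(b) We have $D(P\|P')=\log\E_Pe^\phi-\E_P\phi$. Apply Hoeffding's lemma, and then
Pinsker's inequality.

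(c) Let $\varphi(x,x')=x\log(x/x')-x+x'\ge0$. Since $\log u\le u-1$, we have
$D(Pf\|T)\le\sum\varphi(Pf,P'f')$. With $s=\log(f/f')$,
\[
\varphi(xf,x'f')=f\varphi(x,x')+f\,(x-x')s+x'\varphi(f,f').
\]
The inequality $\varphi(x,x'e^s)\ge0$ says that
$(x-x')s\le\varphi(x,x')+x'(e^s-1-s)$. Substituting gives
\[
\varphi(xf,x'f')\le2f\varphi(x,x')+x'(f-f')^2/f'.
\]
Now sum over the alphabet.

(d) This is the theorem of Cohen et al.\ \cite{Cohen}.
\end{proof}

\section{Stability of the Marginals}\label{app:dob}

We use Dobrushin's comparison theorem in the following form; see
\cite[Theorem 8.20]{Georgii} or \cite[Corollary 2.6]{RvH}. Here $\osc_j\phi$ is the
largest change in $\phi$ caused by changing coordinate $j$ alone.

\begin{proposition}\label{prop:dob}
Let $P,P'$ be laws on a finite product space. Let $K_k(\cdot|z)$ and $K'_k(\cdot|z)$ be
versions of their single-site conditional laws, defined for all $z$. Suppose that
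changing $z_j$ moves $K_k(\cdot|z)$ by at most $C_{kj}$ in total variation, and that the
row sums of $C$ are less than one. Suppose also that $K_k(\cdot|z)$ and $K'_k(\cdot|z)$
are always within total variation distance $t_k$. Then, with $B=\sum_{n\ge0}C^n$,
\[
|\E_P\phi-\E_{P'}\phi|\le\sum_{j,l}(\osc_j\phi)\,B_{jl}\,t_l\quad\text{for all }\phi.
\]
\end{proposition}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
Put $C_{kk}=0$, and $C_{kj}=\frac12\sum_{A\ni j,k}\omega_A$ for $j\ne k$. This matrix is
symmetric, with row sums at most $\varepsilon/2$. Changing $z_j$ adds to
$\Psi_k(\cdot,z)$ a function of oscillation at most $4C_{kj}$. By Lemma
\ref{lem:elem}(b), $C$ satisfies the hypothesis of Proposition \ref{prop:dob} for
$K_k=h_kg_k$, whatever $h$ is. The same change moves $\log g_k$ by at most $4C_{kj}$, so
$\osc_jg_k(y,\cdot\,;h_k)\le4e^\varepsilon C_{kj}$.

Since $1\le e^{\Psi_k}\le e^\varepsilon$, replacing $h_k$ by $h'_k$ moves $g_k$ by at
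most $e^\varepsilon(e^\varepsilon-1)\Delta_k$. By Lemma \ref{lem:elem}(a), we may take
$t_l=e^\varepsilon\Delta_l$ when comparing $P_h$ with $P_{h'}$. Both Lipschitz bounds
therefore hold with
\[
M=e^\varepsilon(e^\varepsilon-1)I+4e^{2\varepsilon}CB.
\]
This matrix is symmetric. For $\varepsilon\le1/14$, its row sums are at most
$e^\varepsilon(e^\varepsilon-1)+2\varepsilon e^{2\varepsilon}/(1-\varepsilon/2)
\le4\varepsilon$.

Finally, given $(U_G,Q)$, the source has some law $P_h$, and
$U_k\leftrightarrow Y_k\leftrightarrow Y_j$. Compare two laws obtained by replacing $h_k$
with point masses, taking $t_k=1$ and all other $t_l=0$. We find that the rows of the
channel from $Y_k$ to $Y_j$ are within total variation distance $B_{jk}$. Lemma
\ref{lem:elem}(d) gives \eqref{eq:eta} with $\eta_{kj}=B_{jk}$, and
$\sum_{j\ne k}B_{jk}\le(\varepsilon/2)/(1-\varepsilon/2)\le\varepsilon$.
\end{proof}

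\section{A Lemma for Noisy Observations}\label{app:latent}

In this appendix we prove Lemma \ref{lem:latkey}. Note that $\delta\le1/100$. Write
$\delta_G=\sum_{k\in G}\delta_k$.

\subsection{Contraction Estimates}

Suppose that $P(x,y)\propto g(x)\,p(y|x)\,h(y)$, where $y=y_G$ and $g,h\ge0$. Compare
the sums
\[
P(x,y)=\sum_{x',y'}P(x,y)P(x',y'),\qquad P(x)P(y)=\sum_{x',y'}P(x,y')P(x',y)
\]
term by term. On the support of $P$, this gives
\begin{equation}\label{eq:ratio}
e^{-\delta_G}\le\frac{P(x,y)}{P(x)P(y)}\le e^{\delta_G}.
\end{equation}
Hence conditional expectation, in either direction, multiplies variances by at most
$(e^{\delta_G}-1)^2\le1.1\,\delta_G^2$. Changing the input law of either channel
preserves the form of $P$. We can thus pass from variances to relative entropy, as in
\cite{CRS}, by the formula
\begin{equation}\label{eq:taylor}
D(\pi\|\pi')=\int_0^1(1-s)\sum_x\frac{(\pi(x)-\pi'(x))^2}{s\pi(x)+(1-s)\pi'(x)}\,ds.
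\end{equation}
It shows that both channels multiply relative entropy by at most $1.1\,\delta_G^2$.

\begin{proof}[Proof of Lemma \ref{lem:latkey}(a)]
Given $(U_G,Q)$, we have
$U_k\leftrightarrow Y_k\leftrightarrow X\leftrightarrow Y_j$, and the laws of $(X,Y_k)$
and $(X,Y_j)$ have the form above. Two contractions give \eqref{eq:eta}. One contraction
gives
\[
I(X;U_k|Q)\le1.1\,\delta^2I(Y_k;U_k|Q)=1.1\,\delta^2\big(I(X;U_k|Q)+I(Y_k;U_k|X,Q)\big).
\]
Since $I(Y_k;U_k|X,Q)\le r_k$, the second claim follows.
\end{proof}

Every posterior of $X$ that appears below is a mixture of the laws $p(\cdot|y)$. By
\eqref{eq:ratio}, it is within a factor $e^{\delta}$ of the prior $p(x)$. Write
$\|\pi\|_p^2=\sum_x\pi(x)^2/p(x)$. For any two such posteriors, \eqref{eq:taylor} gives
\begin{equation}\label{eq:quad}
\tfrac12e^{-\delta}\|\pi-\pi'\|_p^2\le D(\pi\|\pi')\le\tfrac12e^{\delta}\|\pi-\pi'\|_p^2.
\end{equation}

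\subsection{Proof of Lemma \ref{lem:latkey}(b)}

Fix a nonempty set $E$, and put $\sigma=\sum_{k\in E}\delta_k^2\le\delta^2$ and
$v=I(Y_E;Q|U,X)$. We will prove three inequalities:
\begin{align}
I(X;Q|U,Y_E)&\le(1-0.9\,\kappa^2\sigma)\,b(E^c),\label{eq:c1}\\
I(Y_E;Q|U)&\le\sum_{k\in E}a_k+\frac v2+300\,\delta^2\sigma b,\label{eq:c2}\\
b&\le3\big(b(E^c)+v\big).\label{eq:c3}
\end{align}
These suffice. The chain rule gives $b=I(Y_E;Q|U)-v+I(X;Q|U,Y_E)$, and
$0.9\,\kappa^2\sigma\le1/2$. Hence
\begin{align*}
b-b(E^c)-\sum_{k\in E}a_k
&\le300\,\delta^2\sigma b-0.9\,\kappa^2\sigma\big(b(E^c)+v\big)\\
&\le(0.03-0.3)\,\kappa^2\sigma b\le-\tfrac14\kappa^2\sigma b.
\end{align*}

\paragraph{Step 1: proof of \eqref{eq:c1}.}
Given $(Y_E,Q,U_{E^c})$, the vector $U_E$ is independent of $X$. Given $X$, the vector
$Y_E$ is independent of $(Q,U_{E^c})$. Therefore
\begin{equation}\label{eq:dp}
I(X;Q|U,Y_E)\le I(X;Q|U_{E^c},Y_E)=b(E^c)-I(Y_E;Q|U_{E^c}).
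\end{equation}

Let $f(X)$ have mean zero under the prior. Put $f_k=\E[f(X)|Y_k]$, $W=\sum_{k\in E}f_k$
and $s=\sum_{k\in E}\E f_k^2$. Then $\E[fW]=s\ge\kappa^2\sigma\,\E f^2$. For $j\ne k$,
conditional independence and variance contraction give
$\E[f_jf_k]\le1.1\,\delta_j\delta_k\|f_j\|_2\|f_k\|_2$. So $\E W^2\le(1+1.1\sigma)s$. As
$W$ is a function of $Y_E$, the Cauchy-Schwarz inequality yields
\[
\E\big[\E[f|Y_E]^2\big]\ge\frac{\kappa^2\sigma}{1+1.1\sigma}\,\E f^2.
\]

Take $f=(\pi-\pi')/p$ for two posteriors $\pi,\pi'$, and let $K$ be the channel
$p(y_E|x)$. Both $\pi K$ and $\pi'K$ are at most $e^\delta p(y_E)$. By \eqref{eq:taylor}
and \eqref{eq:quad},
\[
D(\pi K\|\pi'K)\ge\tfrac12e^{-\delta}\,\E\big[\E[f|Y_E]^2\big]
\ge0.9\,\kappa^2\sigma\,D(\pi\|\pi').
\]
Let $\pi$ and $\pi'$ be the posteriors given $(U_{E^c},Q)$ and given $U_{E^c}$, and
average. We get $I(Y_E;Q|U_{E^c})\ge0.9\,\kappa^2\sigma\,b(E^c)$, and \eqref{eq:dp} gives
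\eqref{eq:c1}.

\paragraph{Step 2: fluctuations with $Q$.}
In Steps 2--5 we condition on $U=u$, and all information quantities refer to this
conditional law. The bounds we obtain are linear in these quantities, so they can be
averaged over $u$. Given also $Q=q$, the law of $(X,Y_E)$ is
\[
P_q(x,y_E)=\pi_q(x)\prod_{k\in E}P_q(y_k|x),\qquad
P_q(y_k|x)\propto p(y_k|x)\,p(u_k|y_k,q).
\]
Let $\bar P=\E P_q$ be the averaged joint law, with $X$-marginal $\bar\pi$. Let $q,q'$ be
independent copies of $Q$, and define
\[
\alpha=\|\pi_q-\pi_{q'}\|_1,\qquad
\beta=\max_x\|P_q(Y_E|x)-P_{q'}(Y_E|x)\|_1.
\]

By the triangle inequality and Pinsker's inequality, $\E\alpha^2\le8b$. Changing $x$
reweights $P_q(Y_E|x)$ and $P_{q'}(Y_E|x)$ by one and the same function, whose values are
within a factor $e^\delta$ of each other. By Lemma \ref{lem:elem}(a), $\beta$ is at most
$e^\delta$ times the distance at any single $x$. Averaging over $x\sim p$ and using
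$p\le e^\delta\pi_q$, we get
\[
\E\beta^2\le4e^{3\delta}\,\E\sum_x\pi_q(x)\|P_q(Y_E|x)-\bar P(Y_E|x)\|_1^2
\le8e^{3\delta}v\le9v.
\]

By Lemma \ref{lem:elem}(b), applied to each coordinate, the relative entropy between
$P_q(Y_E|x)$ and $P_q(Y_E|x')$ is at most $\sigma/8$. Their $\ell_1$ distance is then at
most $\sqrt\sigma/2$, and so
$\|P_q(Y_E)-P_{q'}(Y_E)\|_1\le\beta+\alpha\sqrt\sigma/4$. By convexity we conclude that
\begin{equation}\label{eq:theta}
\Theta:=\E\|P_q(Y_E)-\bar P(Y_E)\|_1^2\le18v+\sigma b,\qquad
\E(\alpha+\beta)^2\le16b+18v.
\end{equation}

\paragraph{Step 3: likelihood ratios.}
For $G\subseteq E$ and $y=y_G$, put $w_{xx'}(y)=p(y|x')/p(y|x)$, and define $L_q^G$ by
\[
\frac1{L_q^G(x,y)}=\sum_{x'}\pi_q(x')\,
\frac{w_{xx'}(y)}{\sum_{y'}P_q(y'|x)\,w_{xx'}(y')}.
\]
This is defined for all $y$, and $L_q^G(x,y)=P_q(y|x)/P_q(y)$ whenever $P_q(y)>0$.

We have $\max w_{xx'}/\min w_{xx'}\le e^{\delta_G}$. So each fraction in the sum lies in
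$[e^{-\delta_G},e^{\delta_G}]$, and it moves by at most
$e^{\delta_G}(e^{\delta_G}-1)\beta$ when $q$ is replaced by $q'$. Replacing $\pi_q$ by
$\pi_{q'}$ moves the sum by at most $(e^{\delta_G}-1)\alpha$. Taking reciprocals costs a
factor of at most $e^{2\delta_G}$. Hence, everywhere,
\begin{equation}\label{eq:L}
|L_q^G-1|\le1.1\,\delta_G,\qquad|L_q^G-L_{q'}^G|\le1.1\,\delta_G(\alpha+\beta).
\end{equation}

\paragraph{Step 4: proof of \eqref{eq:c2}.}
Fix $k\in E$, let $G=\{j\in E:j<k\}$, and write $z=y_G$ and $y=y_k$. Define
\[
\xi_q(z,y)=\sum_x\pi_q(x)\big(L_q^G(x,z)-1\big)\big(L_q^{\{k\}}(x,y)-1\big),\qquad
\zeta=\E\,\xi_q.
\]
Conditional independence gives $P_q(z,y)=P_q(z)P_q(y)(1+\xi_q(z,y))$. In particular
$\sum_{z,y}P_q(z)P_q(y)\xi_q=0$. By \eqref{eq:L},
\begin{equation}\label{eq:xi}
|\xi_q|,\ |\zeta|\le1.21\,\delta\delta_k,\qquad
|\xi_q-\xi_{q'}|\le4\,\delta\delta_k(\alpha+\beta).
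\end{equation}

Compare $P_q(y|z)$ with the conditional pmf proportional to $\bar P(y)(1+\zeta(z,y))$,
which does not depend on $q$. This gives
\begin{align}
&I(Y_k;Q|Y_G)-a_k\notag\\
&\quad\le\E\sum_{z,y}P_q(z,y)\log\frac{1+\xi_q}{1+\zeta}
+\E\sum_zP_q(z)\log\Big(1+\sum_y\bar P(y)\zeta\Big)\notag\\
&\quad\le\E\sum_{z,y}P_q(z)P_q(y)\frac{(\xi_q-\zeta)^2}{1+\zeta}
+\E\sum_{z,y}P_q(z)\big(\bar P(y)-P_q(y)\big)\zeta\label{eq:s1}\\
&\quad\le16.1\,\delta^2\delta_k^2(16b+18v)+1.21\,\delta\delta_k\Theta.\label{eq:s2}
\end{align}
The labeled steps hold for the following reasons:
\begin{itemize}
\item For \eqref{eq:s1}, use $\log u\le u-1$, the relation
$\sum P_q(z)P_q(y)\xi_q=0$, and the identity
$(1+\xi)\frac{\xi-\zeta}{1+\zeta}=\xi-\zeta+\frac{(\xi-\zeta)^2}{1+\zeta}$.
\item For \eqref{eq:s2}, the first term is bounded by \eqref{eq:xi}, Jensen's inequality
and \eqref{eq:theta}. In the second term, $\bar P(y)-P_q(y)$ has mean zero, so $P_q(z)$
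may be replaced by $P_q(z)-\bar P(z)$. Each of the two differences has $\ell_1$ norm at
most $\|P_q(Y_E)-\bar P(Y_E)\|_1$.
\end{itemize}
Summing over $k\in E$ and using \eqref{eq:theta}, we obtain
\[
I(Y_E;Q)-\sum_{k\in E}a_k\le259\,\delta^2\sigma b+(290\,\delta^4+22\,\delta^2)v.
\]
Averaging over $u$ gives \eqref{eq:c2}.

\paragraph{Step 5: proof of \eqref{eq:c3}.}
With $y=y_E$, decompose
\[
\pi_q-\bar\pi=\sum_yP_q(y)\big(P_q(X|y)-\bar P(X|y)\big)
+\sum_y\big(P_q(y)-\bar P(y)\big)\big(\bar P(X|y)-p\big).
\]
We have $\|\bar P(X|y)-p\|_p\le e^\delta-1$. Convexity of $\|\cdot\|_p^2$ and
\eqref{eq:quad} now give
\[
b\le2e^{2\delta}I(X;Q|Y_E)+e^\delta(e^\delta-1)^2\,\Theta.
\]
Average over $u$, and use \eqref{eq:dp} and \eqref{eq:theta}. The result is
\[
b\le2.1\,b(E^c)+1.1\,\delta^2(18v+\sigma b).
\]
Since $\delta\le1/100$, this implies \eqref{eq:c3}. \qed

\end{document}
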